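# Small Divisors in Variance-Aware Empirical Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical Bayes denoising when each of $K$ clients reports a Gaussian estimate of its parameter $\theta$ with covariance $\sigma^2(1-\|\theta\|^2)I_d/n$. The variance function is known, and the prior is compactly supported and identifiable. We show that, for fixed $n$, the minimax regret depends on the arithmetic of $z=\sqrt n/\sigma$. On a dense set of values of $z$, given by zeros of Hermite and Laguerre polynomials, its exact order is $(\log K)^{-2m}$, where $m$ is the first degree at which $z$ is a zero. For almost every $z$ it is $1/K$ up to logarithms, provided the prior puts enough mass near the origin. A Diophantine exponent of $z$ decides exactly when a polynomial rate is possible. Over all priors on a ball, the rate $K^{-1+o(1)}$ is impossible for every $z$. In even dimensions, one fixed covariance function has logarithmic regret for every $n$, and admits no polynomial rate as long as $n=o(\log K)$.

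## 1 Introduction

A federated system often has many clients with few observations each. Empirical Bayes (EB) personalization treats the client parameters as draws from an unknown prior, learns that prior from the local estimates, and returns posterior means. Its cost is the *regret*, the excess risk over the oracle that knows the prior. For Gaussian noise of known covariance and a compactly supported prior, the regret with $K$ clients is $1/K$ up to logarithms (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020; Soloff et al., 2025).

Chang, Auddy and Paul (2026) observe that the covariance of a local estimate is usually a function $\Sigma(\theta)/n$ of the parameter itself, and they develop variance-aware EB for this model. Their Theorem 4.2 states a regret bound of order $(nK)^{-1}$ up to logarithms, under a condition that makes $n$ nearly as large as $K$. Their simulations concern the opposite regime, with thousands of clients and tens of observations per client. It is therefore natural to ask whether the condition on $n$ can be removed, at least for simple variance functions.

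We show that it cannot be removed, for any estimator, even when $\Sigma$ is quadratic. For $\Sigma(\theta)=\sigma^2(1-\|\theta\|^2)I_d$ and $z=\sqrt n/\sigma$, our contributions are as follows.

1. **Exact logarithmic rates.** At a dense set of *resonant* values of $z$, the minimax regret has order $(\log K)^{-2m_*}$ for an explicit integer $m_*$ (Theorem 4.1). The lower bound extends to every analytic covariance function with the same second-order expansion at the origin (Theorem 4.5).

2. **A Diophantine classification.** The best polynomial exponent is determined, up to constant factors, by how well $z$ is approximated by resonant values. This gives necessary and sufficient conditions for polynomial regret and for nearly parametric regret (Theorem 4.3).

3. **A gap at every noise level.** Over all priors on a ball, the best exponent is strictly less than one for every $n$, $\sigma$ and $d$ (Theorem 4.4).

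### 1.1 Comparisons to Related Work

**Regret in empirical Bayes.** With constant variance, compact support and $d=1$, the minimax regret has order $K^{-1}(\log K/\log\log K)^2$ (Polyanskiy and Wu, 2021; Chen and Wu, 2026). Chen and Wu also show that heavy-tailed priors can make the regret polynomially larger than the squared Hellinger error. Kang et al. (2026) obtain logarithmic regret for functionals of finite smoothness. In our setting the target is $\theta$ itself, the support is compact, and the likelihood is analytic.

**Location-scale mixtures.** The closest structural work is Nguyen and Nguyen (2026), which studies identifiability of univariate Gaussian mixtures supported on curves. They prove that concave variance profiles with a unique maximizer are identifiable, and they construct a smooth profile that is not. We determine rates within an identifiable family. The simplest resonance, $d=z=1$, is the familiar cancellation between the spread of the means and the variance. Ho and Nguyen (2016) study such cancellations in finite mixtures.

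**Small divisors.** Johnstone and Raimondo (2004) showed that Diophantine approximation governs periodic boxcar deconvolution. There the arithmetic enters through the Fourier coefficients of a discontinuous kernel. Here it arises from a Gaussian likelihood, and it affects the posterior mean. Zeros of the Kummer functions used below also govern Brownian exit times across square-root boundaries (Shepp, 1967).

## 2 Framework and Model

### 2.1 Model

Fix $d\ge1$ and $0<\rho<1$, and let $\mathbb B_t$ be the closed ball of radius $t$ about the origin. The parameters $\theta_1,\dots,\theta_K$ are i.i.d. from a prior $G_0$ on $\mathbb B_\rho$. The clients independently report
$$
\hat\theta_k\mid\theta_k\sim\mathcal N\big(\theta_k,\Sigma(\theta_k)/n\big),\qquad \Sigma(\theta)=\sigma^2(1-\|\theta\|^2)I_d. \tag{1}
$$
This $\Sigma$ extends beyond $\mathbb B_\rho$ to a function satisfying Assumption 1 of Chang et al. (2026).

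The choice $\sigma^2=1/d$ occurs for sample means. For $d=1$ it gives the variance of a $\pm1$ variable with mean $\theta$. For $d=2$ it gives the covariance of a wrapped Cauchy variable on the unit circle with mean $\theta$.

Put $z=\sqrt n/\sigma$ and $X_k=z\hat\theta_k$. Let $\varphi(\cdot;\theta)$ be the density of $\mathcal N(z\theta,(1-\|\theta\|^2)I_d)$, and let $\phi=\varphi(\cdot;0)$. For a signed measure $\mu$, define
$$
f_\mu=\int\varphi(\cdot;\theta)\,d\mu(\theta),\qquad \mathbf g_\mu=\int\theta\,\varphi(\cdot;\theta)\,d\mu(\theta).
$$
The oracle Bayes rule under $G$ is $\theta^o_G=\mathbf g_G/f_G$. For a class $\mathcal G$ of priors, the minimax regret and its exponent are
$$
\mathcal R_K(\mathcal G)=\inf_{\tilde\theta}\sup_{G_0\in\mathcal G}\frac1K\sum_{k=1}^K\mathbb E\|\tilde\theta_k-\theta^o_{G_0}(X_k)\|^2,
\qquad
\alpha(\mathcal G)=\liminf_{K\to\infty}\frac{\log(1/\mathcal R_K(\mathcal G))}{\log K}.
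$$
The infimum runs over all estimators based on $X_1,\dots,X_K$.

We consider the class $\mathcal P$ of all priors on $\mathbb B_\rho$ and its subclass
$$
\mathcal P^\circ=\{G\in\mathcal P:\ G(\mathbb B_t)\ge\tfrac12(t/\rho)^d\text{ for }0<t\le\rho\}.
$$
The subclass contains every prior that dominates half the uniform distribution, and every prior with at least half its mass at the origin.

### 2.2 Resonances and the Diophantine Exponent

The mechanism is easiest to see for $d=1$. With $h_m$ the orthonormal Hermite polynomials, Mehler's formula gives
$$
\frac{f_G}{\phi}=\sum_{m\ge0}h_m(z)\,\mathbb E_G[\theta^m]\,h_m,\qquad
\frac{\mathbf g_G}{\phi}=\sum_{m\ge1}h_{m-1}(z)\,\mathbb E_G[\theta^m]\,h_{m-1}.
$$
Passing from $f_G$ to $\mathbf g_G$ multiplies the $m$th coefficient by $h_{m-1}(z)/h_m(z)$. With constant variance the multiplier would be $\sqrt m/z$, which is Tweedie's formula. Here its denominator can be very small or zero.

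For general $d$, take integers $j,\ell\ge0$, with $\ell\le1$ if $d=1$. Throughout, we write
$$
m=2j+\ell,\qquad b=\ell+d/2,\qquad y=z^2/2.
$$
With $(b)_i$ the rising factorial, define
$$
M_\ell(s,y)=\sum_{i\ge0}\frac{(-s)_i\,y^i}{(b)_i\,i!},\qquad
w_{m\ell}=\Big(\frac{(b)_j\,y^\ell}{j!\,(d/2)_\ell}\Big)^{1/2},\qquad
\psi_{m\ell}(z)=w_{m\ell}M_\ell(j,y).
$$
The polynomial $M_\ell(j,\cdot)$ is a multiple of the Laguerre polynomial $L_j^{(b-1)}$ and has $j$ simple positive zeros.

Let $\mathbf Y_\ell$ list an orthonormal basis of the spherical harmonics of degree $\ell$, for the uniform probability measure $d\omega$ on the unit sphere. The entries of $\mathbf H_{m\ell}(x)=\psi_{m\ell}(\|x\|)\mathbf Y_\ell(x/\|x\|)$ form an orthonormal basis of $L^2(\phi)$. Those with a given $m$ span the space $\mathcal H_m$ of Hermite polynomials of degree $m$. For a unit vector $\omega$ and $|r|<1$, Mehler's formula reads
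$$
\mathbb E_{\theta=r\omega}H(X)=r^mH(z\omega),\qquad H\in\mathcal H_m. \tag{2}
$$

Let $\mathcal Z_m$ collect the positive zeros of the functions $\psi_{m\ell}$, over all $\ell$. It has at most $m^2$ elements, and for $d=1$ it consists of the positive zeros of $h_m$. We call $z$ **resonant** if it lies in some $\mathcal Z_m$, and we call the least such $m$ its **order** $m_*$. Finally, set
$$
\Delta_m=\min\{1,\operatorname{dist}(z,\mathcal Z_m)\},\qquad
\beta(z)=\limsup_{m\to\infty}\frac1m\log\frac1{\Delta_m},
$$
with the convention that $\beta(z)=\infty$ for resonant $z$.

**Proposition 2.1.**

(a) For every $z>0$, the map $G\mapsto f_G$ is injective on $\mathcal P$.

(b) The resonant values are countable and dense in $(0,\infty)$.

(c) Almost every $z$ satisfies $\inf_{m\ge1} m^4\Delta_m>0$, and hence $\beta(z)=0$.

(d) The set $\{\beta=\infty\}$ is residual, and $\beta$ takes each value in $(0,\infty)$ on a dense set.

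The proof is in Appendix B.

## 3 A Minimum-Distance Personalized Estimator

One estimator attains all our upper bounds, and it uses no arithmetic information about $z$. Let $D_K=\lceil\log K/\log(1/\rho)\rceil$. For client $k$, choose
$$
\hat G_{-k}\in\arg\min_{G\in\mathcal P}\sum_{m\le D_K}\sum_\ell\Big\|\frac1{K-1}\sum_{i\ne k}\mathbf H_{m\ell}(X_i)-\int\mathbf H_{m\ell}f_G\Big\|^2,
$$
and return $\theta^o_{\hat G_{-k}}(X_k)$. Section A.4 shows that, for every $z$,
$$
\sup_{G_0\in\mathcal P}\mathbb E\int\frac{(f_{\hat G_{-k}}-f_{G_0})^2}{\phi}\le C\,\frac{\log^dK}{K}. \tag{3}
$$
Thus the marginal density is always learned at a nearly parametric rate. The slow rates below arise in the step from that density to the posterior mean.

## 4 Theoretical Limits of Variance-Aware Empirical Bayes

Unless stated otherwise, $d$, $\rho$ and $z$ are fixed and $K\to\infty$.

### 4.1 Exact regret at a resonance

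**Theorem 4.1.** If $z$ is resonant of order $m_*$, then
$$
\mathcal R_K(\mathcal P)\asymp\mathcal R_K(\mathcal P^\circ)\asymp(\log K)^{-2m_*}.
$$

The proof is in Sections A.3 and A.4. At a resonance, a moment of degree $m_*$ drops out of the expansion of $f_G$ but remains in that of $\mathbf g_G$. It must be extrapolated from the other moments, and these can be estimated only up to a degree of order $\log K$.

**Corollary 4.2.** Let $\sigma^2=1/d$.

(a) For $d=1$, the minimax regret has order $(\log K)^{-4}$ when $n=1$ and $(\log K)^{-6}$ when $n=3$.

(b) For even $d$, every integer $n\ge1$ gives a resonance, of order at most $(n-1)d/2+2$.

(c) For even $d$ and any sequence of sample sizes $n=o(\log K)$, we have $\mathcal R_K(\mathcal P)\ge\mathcal R_K(\mathcal P^\circ)\ge K^{-o(1)}$.

By part (c), any regret bound that is polynomial in $K$ and covers this one covariance function needs $n$ to be at least of order $\log K$.

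### 4.2 Classification of polynomial rates

**Theorem 4.3.**

(a) For almost every $z$,
$$
K^{-1}\lesssim\mathcal R_K(\mathcal P^\circ)\lesssim K^{-1}(\log K)^{3d/2+11}.
$$

(b) $\alpha(\mathcal P^\circ)=1$ if and only if $\beta(z)=0$. In that case $\alpha(\mathcal P)\ge1/2$.

(c) Let $z$ range over a compact subset of $(0,\infty)$. There are constants $c,C>0$, depending only on that set, $d$ and $\rho$, such that
$$
c\,\frac{\log(2+\beta(z))}{2+\beta(z)}\le\alpha(\mathcal P)\le\alpha(\mathcal P^\circ)\le C\,\frac{\log(2+\beta(z))}{2+\beta(z)},
$$
where the ratio is read as zero if $\beta(z)=\infty$. In particular, a polynomial rate is attainable if and only if $\beta(z)<\infty$.

The proof is in Sections A.3 and A.4. By Proposition 2.1, every interval of noise levels contains values at which the regret over $\mathcal P^\circ$ is nearly parametric, values at which it is logarithmic, and values with an arbitrarily small positive exponent.

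### 4.3 A polynomial gap at every noise level

The next result shows that the restriction to $\mathcal P^\circ$ in Theorem 4.3(a) cannot be dropped.

**Theorem 4.4.** For every $d\ge1$, $\rho\in(0,1)$ and $z>0$, we have $\alpha(\mathcal P)<1$.

The proof is in Section A.5. It uses the real zeros of $s\mapsto M_0(s,y)$, which exist for every $z$ even when none is an integer. The theorem covers the binomial variance function for every fixed $n$.

### 4.4 Analytic covariance functions

**Theorem 4.5.** Replace $\Sigma$ in (1) by any positive definite covariance function that is real analytic near the origin and satisfies
$$
\Sigma(\theta)=\sigma^2(1-\|\theta\|^2)I_d+O(\|\theta\|^3).
$$
If $z\in\mathcal Z_m$, then $\mathcal R_K(\mathcal P^\circ)\gtrsim(\log K)^{-2m}$.

The proof is in Section A.6. For $d=1$, an affine change of parameter brings any analytic variance function to this form at a nondegenerate local maximum $\theta_0$, with $z^2=2n/|\Sigma''(\theta_0)|$.

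## 5 Discussion

A known quadratic variance function, an identifiable prior and an accurate density estimate do not together give fast EB denoising at fixed $n$. The rate can depend discontinuously on the curvature of the variance at its maximum.

Our results concern the Gaussian working model. The constants in the lower bounds can be exponentially small in $n$ or smaller, so for moderate $n$ these bounds exceed $1/K$ only when $K$ is very large.

Two questions remain open. For almost every $z$ we prove $1/2\le\alpha(\mathcal P)<1$, but we do not determine the value. For general analytic covariance functions we prove only the lower bound.

# Appendices

## A Proof of Main Results

### A.1 Proof overview and comparison with prior work

The lower bounds compare two priors with prescribed moments, following Lepski et al. (1999) and Cai and Low (2011). Theorem 4.4 also uses an approximate eigenfunction of the Ornstein–Uhlenbeck operator in a space where it is not self-adjoint, in the spirit of Davies (1999).

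The upper bounds treat the numerator and denominator of the Bayes rule separately through Hermite expansions, as in Chen and Wu (2026). The additional step is to recover the moments that $f_G$ hides. We use the classical Blaschke-product construction of Müntz polynomials (see Lorentz et al., 1996), omitting the exponents that are nearly resonant.

We cite two classical results.

- **V. Markov's coefficient bound** (Rivlin, 1990). If a polynomial of degree at most $D$ is bounded by one on $[-1,1]$, its coefficient of $r^i$ has modulus at most $D^i/i!$.
- **Fejér's formula** (Szegő, 1975, Theorem 8.22.1). For fixed $a$, the value $L_j^{(a)}(y)$ is a positive multiple of $\cos(2\sqrt{jy}-a\pi/2-\pi/4)+O(j^{-1/2})$, uniformly for $y$ in compact subsets of $(0,\infty)$.

### A.2 Notation

Constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d$, $\rho$ and a compact subset of $(0,\infty)$ containing $z$. We write $\|\mu\|$ for total variation, $\mu^\pm$ for the positive and negative parts of $\mu$, and $\|g\|_W^2=\int\|g\|^2/W$. Note that $\int\|g\|\le\|g\|_\phi$.

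The *part of $g$ of degree $m$* is $\phi$ times the projection of $g/\phi$ onto $\mathcal H_m$. We write $\mathbf g_\mu^{(m)}$ for the part of $\mathbf g_\mu$ of degree $m-1$.

With $r=\|\theta\|$, completing the square gives
$$
\frac{\varphi(x;\theta)}{\phi(x)}=(1-r^2)^{-d/2}\exp\Big(\frac{2z\theta\cdot x-r^2\|x\|^2-z^2r^2}{2(1-r^2)}\Big)\le(1-r^2)^{-d/2}e^y.
$$
Set $A=(1-\rho)^{-d/2}e^y$. Then every $G\in\mathcal P$ satisfies
$$
c\,G(\mathbb B_{1/\|x\|})\,\phi(x)\le f_G(x)\le A\phi(x). \tag{4}
$$

Let $d_\ell$ be the number of entries of $\mathbf Y_\ell$, so that $\|\mathbf Y_\ell\|^2\equiv d_\ell$, and put $S_m=\sum_\ell d_\ell\psi_{m\ell}(z)^2$. By (2) and Parseval's identity,
$$
\sum_mr^{2m}S_m=\|\varphi(\cdot;\theta)\|_\phi^2\le(1-r^2)^{-d/2}e^y\qquad(0\le r<1).
$$
Taking $r^2=m/(m+1)$ gives $S_m\le C(m+1)^{d/2}$. Taking $r^2=\rho$ gives $\sum_{m>D}\rho^{2m}S_m\le A\rho^D$. Hence, for $\mu$ on $\mathbb B_\rho$, the parts of degree greater than $D$ satisfy
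$$
\|(f_\mu)_{>D}\|_\phi\vee\|(\mathbf g_\mu)_{>D}\|_\phi\le\|\mu\|\sqrt{A\rho^D}. \tag{5}
$$
Finally, for priors $G,G'$ and $\mu=G-G'$,
$$
\theta^o_G-\theta^o_{G'}=(\mathbf g_\mu-\theta^o_{G'}f_\mu)/f_G. \tag{6}
$$

### A.3 Lower bounds on the regret in Theorems 4.1 and 4.3

**Proposition A.1.** Let $m=2j+\ell\ge1$ and $D=m\vee\lceil\log(64AK)/\log(1/\rho)\rceil$. Put
$$
\gamma=\min\Big\{\Big(\frac{\rho m}{eD}\Big)^m,\ \frac1{8\sqrt K\,|\psi_{m\ell}(z)|}\Big\}.
$$
Then, for every $z>0$ and every $K$,
$$
\mathcal R_K(\mathcal P^\circ)\ge\frac1{16A^2}\Big(\frac{\gamma\,|\psi'_{m\ell}(z)|}{\sqrt m}-\frac1{\sqrt K}\Big)_+^2.
$$

*Proof.* Lemma B.2 gives a signed measure $\nu$ on $[-\rho,\rho]$ with $\|\nu\|\le1$, whose $m$th moment is $\gamma$ and whose other moments up to order $D$ vanish. Let $Y$ be an entry of $\mathbf Y_\ell$, and let $H$ be the corresponding entry of $\mathbf H_{m\ell}$. Let $\mu$ be the image of $\nu(dr)Y(\omega)d\omega$ under $(r,\omega)\mapsto r\omega$. It has total mass zero, and $\|\mu\|\le1$.

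By (2), the part of $f_\mu$ of degree at most $D$ is $\gamma\psi_{m\ell}(z)H\phi$. Together with (5), this gives $\|f_\mu\|_\phi\le1/(4\sqrt K)$.

The entries of $\nabla H$ lie in $\mathcal H_{m-1}$, and $\int\|\nabla H\|^2\phi=m$. By (2) again,
$$
\int\nabla H\cdot\mathbf g_\mu=\iint r^m\,\omega\cdot\nabla H(z\omega)\,Y(\omega)\,\nu(dr)\,d\omega=\gamma\psi'_{m\ell}(z).
$$
Thus $\|\mathbf g_\mu\|_\phi\ge\gamma|\psi'_{m\ell}(z)|/\sqrt m$.

The priors $G_\pm=\mu^\pm+(1-\|\mu\|/2)\delta_0$ belong to $\mathcal P^\circ$ and satisfy $\phi/2\le f_{G_\pm}\le A\phi$. Lemma B.1 with $W=\phi$ completes the proof. ∎

**Theorem 4.1.** Take $m=m_*$ and $\ell$ with $\psi_{m\ell}(z)=0$. The zero is simple and $D\asymp\log K$, so Proposition A.1 gives $\mathcal R_K(\mathcal P^\circ)\gtrsim(\log K)^{-2m_*}$.

**Theorem 4.3.** Fix $\theta$ with $\|\theta\|=\rho$, and put $a=\|\varphi(\cdot;\theta)\|_\phi$. For $G_-=\delta_0$ and $G_+=(1-p)\delta_0+p\delta_\theta$, the difference $\mu$ has $\|\mathbf g_\mu\|_\phi=\rho pa$ and $\|f_\mu\|_\phi=p\sqrt{a^2-1}$. Lemma B.1 with $p=c/\sqrt K$ gives $\mathcal R_K(\mathcal P^\circ)\gtrsim1/K$. Hence $\alpha(\mathcal P^\circ)\le1$ for every $z$.

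For resonant $z$, the previous lower bound gives $\alpha(\mathcal P^\circ)=0$. Now let $z$ be nonresonant and $0<\beta'<\beta(z)$. Infinitely many $m$ satisfy $\Delta_m\le e^{-\beta'm}$. For these $m$, choose $\ell$ by Lemma B.3(d) and set $K=\lceil e^{2\tau m}\rceil$, where $\tau\ge1$ is fixed. Then $D\le C\tau m$, and
$$
\frac{\gamma|\psi'_{m\ell}(z)|}{\sqrt m}\ge\min\big\{(C_1\tau)^{-m},\ e^{-(\tau-\beta')m-o(m)}\big\}
$$
for a constant $C_1>1$. If $\log(C_1\tau)<\tau$, the right side dominates $K^{-1/2}$, so
$$
\alpha(\mathcal P^\circ)\le\frac{\max\{\log(C_1\tau),\ \tau-\beta'\}}{\tau}<1.
$$
This proves the "only if" statement in (b). For large $\beta(z)$, take $\tau=\beta'$ and let $\beta'\uparrow\beta(z)$ to obtain the last inequality in (c). For bounded $\beta(z)$, that inequality follows from $\alpha(\mathcal P^\circ)\le1$. ∎

### A.4 Upper bounds on the regret in Theorems 4.1 and 4.3

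Write $\hat G=\hat G_{-k}$, $\mu=\hat G-G_0$ and $\varepsilon=\|f_\mu\|_\phi$. Since $\hat G$ is independent of $X_k$, the regret is the expectation of
$$
\mathcal E=\int\|\theta^o_{\hat G}-\theta^o_{G_0}\|^2f_{G_0}.
$$

**Accuracy of the density.** The estimator uses at most $(D_K+1)^d$ empirical coefficients. By (4), each has variance at most $A/(K-1)$. The error of the fitted coefficient vector is at most twice that of the empirical one. By (5), the remaining degrees contribute at most $4A/K$ to $\varepsilon^2$. This proves (3).

**Reduction to the numerator.** Applying (6) in both orders gives
$$
\|\theta^o_{\hat G}-\theta^o_{G_0}\|\le\min\Big\{2,\ \frac{\|\mathbf g_\mu\|+|f_\mu|}{f_{\hat G}\vee f_{G_0}}\Big\}. \tag{7}
$$
Consequently,
$$
\mathcal E\le2(\|\mathbf g_\mu\|_\phi+\varepsilon). \tag{8}
$$
If $G_0\in\mathcal P^\circ$, then $f_{G_0}\ge c(1+\|x\|)^{-d}\phi$ by (4). Splitting the integral at $\|x\|^2=C\log K$ gives
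$$
\mathcal E\le C(\log K)^{d/2}(\|\mathbf g_\mu\|_\phi^2+\varepsilon^2)+C/K. \tag{9}
$$

**Theorem 4.3(a) and (b).** Lemma B.4(a), (3) and (5) give
$$
\mathbb E\|\mathbf g_\mu\|_\phi^2\le C\,\frac{\log^dK}{K}\sum_{m=1}^{D_K+1}\frac{m^2}{\Delta_m^2}.
$$
By Proposition 2.1(c), the sum is $O(\log^{11}K)$ for almost every $z$. It is $K^{o(1)}$ whenever $\beta(z)=0$. The claims follow from (8) and (9).

**Control of high degrees.** For large $K$, the event $\{\varepsilon>K^{-1/4}\}$ has probability at most $K^{-1/3}$. Since $\mathcal E\le4$, we may assume from now on that $\varepsilon\le K^{-1/4}$.

Let $C_0$ be the constant of Lemma B.4(b). Choose $D=\lfloor c\log K\rfloor$ so that $C_0^D\le K^{1/8}$, and put $D_1=\lfloor D/(eC_0)\rfloor$. The sequence $(C_0m/D)^m$ decreases for $m\le D_1$. Using Lemma B.4(b) up to $D_1$ and (5) beyond it, we obtain
$$
\Big\|\sum_{m\ge m_0}\mathbf g_\mu^{(m)}\Big\|_\phi\le2D\Big(\frac{C_0m_0}{D}\Big)^{m_0}+K^{-c},\qquad 1\le m_0\le D_1. \tag{10}
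$$

**Theorem 4.3(c).** Suppose $\bar\beta=2+\beta(z)$ is finite, and take $m_0=\lceil\log K/(8\bar\beta)\rceil$. For $m<m_0$ we have $1/\Delta_m\le C_zK^{1/8}$. By Lemma B.4(a), these terms contribute at most $K^{-1/8+o(1)}$ to $\|\mathbf g_\mu\|_\phi$.

By (5), the other terms contribute at most $C\rho^{m_0/2}$. Hence (8) gives $\alpha(\mathcal P)\ge c/\bar\beta$, which suffices for bounded $\bar\beta$. For large $\bar\beta$ we have $m_0\le D_1$, and (10) bounds the same terms by $2D(C/\bar\beta)^{m_0}+K^{-c}$. This gives $\alpha(\mathcal P)\ge c\log\bar\beta/\bar\beta$.

**Theorem 4.1.** Here constants may depend on $z$. Put $\pi=(\hat G+G_0)(\mathbb B_{1/\sqrt D})$. We divide the expansion of $\mathbf g_\mu$ into three ranges.

- For $m<m_*$, Lemma B.4(a) gives $\|\mathbf g_\mu^{(m)}\|_\phi\le C\varepsilon$.
- For $m_*\le m\le2m_*$, split the integral in Lemma B.4(b) at $\|\theta\|=1/\sqrt D$. This gives $\|\mathbf g_\mu^{(m)}\|_\phi\le C\pi D^{-m_*}+CD^{-2m_*}$.
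- By (10), the sum over $m>2m_*$ has norm at most $CD^{-2m_*}$.

Let $\mathbf g_1$ be a suitable scalar multiple of the sum over the middle range, and let $\mathbf g_2=\mathbf g_\mu-\mathbf g_1$. Then
$$
\|\mathbf g_1\|_\phi\le C\pi D^{-m_*},\qquad\|\mathbf g_2\|_\phi\le CD^{-2m_*}.
$$
The function $\mathbf g_1/\phi$ is a polynomial of degree less than $2m_*$. By (4), for $\|x\|\le\sqrt D$,
$$
\|\mathbf g_1(x)\|\le CD^{-m_*}(1+\|x\|)^{2m_*}\pi\phi(x)\le CD^{-m_*}(1+\|x\|)^{2m_*}(f_{\hat G}\vee f_{G_0})(x).
$$
Insert this in (7) and use $\min\{2,a+a'\}^2\le2a^2+4a'$ for $a,a'\ge0$. We obtain
$$
\mathcal E\le CD^{-2m_*}\int(1+\|x\|)^{4m_*}f_{G_0}+4(\|\mathbf g_2\|_\phi+\varepsilon)+4\int_{\|x\|>\sqrt D}f_{G_0}\le CD^{-2m_*}.
$$
This completes the proofs of Theorems 4.1 and 4.3. ∎

**Proof of Corollary 4.2.** For $d=1$, we have $\mathcal Z_1=\emptyset$, $\mathcal Z_2=\{1\}$ and $\mathcal Z_3=\{\sqrt3\}$, which gives (a).

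For even $d$, take $j=1$ and $\ell=(n-1)d/2$. Then $b=y=nd/2$ and $M_\ell(1,y)=1-y/b=0$, which gives (b).

For this choice, $w_{m\ell}^2=b^{\ell+1}/(d/2)_\ell\ge b$, so $\psi'_{m\ell}(z)^2=w_{m\ell}^2z^2/b^2\ge2$. If $n=o(\log K)$, then in Proposition A.1 we have $A=K^{o(1)}$, $D\asymp\log K$ and $m=o(\log K)$. Hence $\gamma=K^{-o(1)}$, and (c) follows. ∎

### A.5 Proof of Theorem 4.4

By Theorem 4.3(c), we may assume $\beta(z)<\infty$. Constants in this proof may depend on $z$. We work with functions of $t=\|x\|^2/2$, so that $\ell=0$, $b=d/2$ and $M=M_0$. Let $\phi_u$ be the density of $\mathcal N(0,uI_d)$.

Fix a small $\eta>0$, on which the constants below do not depend. By Fejér's formula, for large $K$ the function $M(\cdot,y)$ has a zero $\lambda\in[\eta\log K,2\eta\log K]$. Put $N=2\lceil\lambda\rceil$.

**An approximate eigenfunction.** Let $\mathcal L=-t\partial_t^2-(b-t)\partial_t$ and $e_i=t^i/(b)_i$. Then
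$$
\mathcal LM(j,\cdot)=jM(j,\cdot),\qquad\mathcal Le_i=i(e_i-e_{i-1}).
$$
For $u\in[1/2,1]$, give the polynomials $q=\sum_{i\le N}q_ie_i$ the norm $|q|_u=\sum_i|q_i|(2u)^i$. In this norm $\|\mathcal L\|\le2N$. Under $\phi_u$, the $i$th moment of $t$ is $u^i(b)_i$. Since $(b)_{2i}\le4^i(b)_i^2$, the gradient in $x$ satisfies
$$
\Big(\int\|\nabla q\|^2\phi_u\Big)^{1/2}\le2N|q|_u. \tag{11}
$$

Let $p=\sum_{i\le N}\frac{(-\lambda)_i}{i!}e_i$. Then $p(0)=1$ and
$$
(\mathcal L-\lambda)p=\frac{\prod_{i=0}^N(i-\lambda)}{N!}\,e_N.
$$
The product has modulus at most $(N/2)!\,(N/2+1)!$, so $|(\mathcal L-\lambda)p|_u\le(N+1)^2u^N$.

Suppose $F$ is entire with $\log|F(s)|\le C(1+\sqrt{|s|})$. Applying Cauchy's formula on $|s|=3N$ to $(F(s)-F(\lambda))/(s-\lambda)$ gives
$$
|F(\mathcal L)p-F(\lambda)p|_u\le e^{C\sqrt N}u^N. \tag{12}
$$
By Lemma B.3(a), this applies to $M(s,y)$ and to $\partial_yM(s,y)=-(s/b)M_1(s-1,y)$.

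**Two test functions.** Define
$$
P=M(\mathcal L,y)\,p,\qquad h=z\,\partial_yM(\mathcal L,y)\,p.
$$
Write $p=\sum_jc_jM(j,\cdot)$. By (2),
$$
\theta\cdot\mathbb E_\theta\nabla P=\sum_jc_j\|\theta\|^{2j}M(j,y)\,z\,\partial_yM(j,y)=\mathbb E_\theta h. \tag{13}
$$
Since $M(\lambda,y)=0$, (12) gives $|P|_u\le e^{C\sqrt N}u^N$.

At $y'=b/(4\lambda)$, the series for $M$ gives $|M(\lambda,y')-1|\le e^{1/4}-1<1/2$. The monotonicity in Lemma B.3(b), between $y'$ and $y$, then gives $|\partial_yM(\lambda,y)|\ge N^{-C}$. By (12) with $u=1/2$, it follows that $|h(0)|\ge N^{-C}$.

Let $G_*$ be uniform on the sphere of radius $\rho$, and put $v=1-\rho^2$. Then $c\phi_v\le f_{G_*}\le C\phi_{(1+v)/2}$. Set $W=f_{G_*}+e^{-N}\phi$. Using (11) with $u=(1+v)/2$ and with $u=1$, we get
$$
\int\|\nabla P\|^2W\le e^{-cN}. \tag{14}
$$

**A perturbation that moves the mean of $h$.** Define
$$
\kappa=\phi_v\sum_{i\le N}\frac{(b)_i}{i!}M(i,t/v).
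$$
By orthogonality, $\int q\kappa=q(0)$ for every polynomial $q$ of degree at most $N$ in $t$, and $\|\kappa\|_{\phi_v}\le N^C$. The Laguerre multiplication formula $M(j,t)=\sum_i\binom jiv^i(1-v)^{j-i}M(i,t/v)$ gives
$$
\pi_j:=\int M(j,\cdot)\,\kappa=\Pr\{\mathrm{Bin}(j,v)\le N\}\le\min\{1,\ 2^N(1-v/2)^j\}.
$$
So for $J=C_2N$, with $C_2$ a large integer, the part of $\kappa$ of degree above $2J$ has $\phi$-norm at most $e^{-N}$.

Lemma B.3(b),(c) and $\beta(z)<\infty$ imply $|M(j,y)|\ge C^{-j}$. Let $D=C_3J$, with $C_3$ a large integer. By Lemma B.2, choose $\nu$ with moment $\pi_j/M(j,y)$ of order $2j$ for each $j\le J$, and with all other moments up to order $D$ equal to zero. Then
$$
\|\nu\|\le\sum_{i\le2J}\frac{(CD)^i}{i!}\le(CC_3)^{2J}.
$$
Let $\mu_0$ be the image of $\nu(dr)d\omega$ under $(r,\omega)\mapsto r\omega$. By (2), $f_{\mu_0}$ agrees with $\kappa$ in degrees up to $2J$ and vanishes in degrees $2J+1,\dots,D$. By (5), the rest of $f_{\mu_0}$ has norm at most $\sqrt A(CC_3)^{2J}\rho^{C_3J/2}$, which is at most $e^{-N}$ once $C_3$ is large. Therefore
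$$
\mu_0(\mathbb R^d)=1,\qquad\|\mu_0\|\le C^N,\qquad\|f_{\mu_0}-\kappa\|_\phi\le2e^{-N},\qquad\int hf_{\mu_0}=h(0).
$$
Since $W\ge c\phi_v$ and $W\ge e^{-N}\phi$, we also have $\|f_{\mu_0}-f_{G_*}\|_W\le N^{C_4}$.

**The two priors.** Put $\tau=N^{-C_4}/(4\sqrt K)$ and $\mu=\tau(\mu_0-G_*)$. If $\eta$ is small enough, then $\|\mu\|\le e^{-N}$. Hence
$$
G_\pm=(1-e^{-N})G_*+\mu^\pm+(e^{-N}-\|\mu\|/2)\delta_0
$$
are priors in $\mathcal P$. They satisfy $W/2\le f_{G_\pm}\le AW$, and $\|f_\mu\|_W\le1/(4\sqrt K)$.

By (13) and (14),
$$
\Big|\int\nabla P\cdot\mathbf g_\mu\Big|\ge\tau\Big(|h(0)|-\int\|\nabla P\|f_{G_*}\Big)\ge\tau N^{-C}.
$$
Cauchy–Schwarz and (14) now give $\|\mathbf g_\mu\|_W\ge\tau N^{-C}e^{cN/2}$. Lemma B.1 yields
$$
\mathcal R_K(\mathcal P)\ge N^{-C}e^{cN}/K.
$$
Since $2\eta\log K\le N=O(\log K)$, we conclude that $\alpha(\mathcal P)<1$. ∎

### A.6 Proof of Theorem 4.5

Now $\varphi(\cdot;\theta)$ is the density of $\mathcal N(z\theta,V(\theta))$, where $V=\Sigma/\sigma^2$. Near the origin, $I_d/2\preceq V(\theta)\preceq(1-\|\theta\|^2/2)I_d$, so $\varphi\le2^{d/2}e^{z^2}\phi$ there. The map $\theta\mapsto\varphi(\cdot;\theta)$ extends holomorphically to a complex neighborhood of the origin, with values in $L^2(1/\phi)$.

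**A derivative that annihilates the likelihood.** The Hermite generating function has expectation
$$
\mathbb E_\theta e^{\xi\cdot X-\|\xi\|^2/2}=\exp\{z\,\xi\cdot\theta+\xi^\top(V(\theta)-I_d)\xi/2\}.
$$
Comparison with the quadratic model shows that $\mathbb E_{r\omega}H=r^iH(z\omega)+O(r^{i+1})$ for $H\in\mathcal H_i$.

Map each polynomial $H$ to the Taylor polynomial of order $m$ of $\theta\mapsto\mathbb E_\theta H$ at the origin. This map vanishes on $\mathcal H_i$ for $i>m$. Since $z\in\mathcal Z_m$, it also vanishes on a nonzero element of $\mathcal H_m$. By counting dimensions, it is not onto the polynomials of degree at most $m$. Hence some nonzero functional $\Lambda=\sum_{|a|\le m}c_a\partial_\theta^a|_{\theta=0}$ annihilates every $\mathbb E_\theta H$, and so $\Lambda\varphi=0$.

Some multi-index $a$ has $\Lambda(\theta^a\varphi)\ne0$, because $\int\Lambda(\theta^a\varphi)\,dx=\Lambda\theta^a$. Take one of least length, write $\theta^a=\theta_i\theta^{a'}$, and replace $\Lambda$ by $\Lambda(\theta^{a'}\,\cdot)$. The new functional has order at most $m$, and
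$$
\Lambda\varphi=0,\qquad\Lambda1=0,\qquad\Lambda(\theta\varphi)\ne0.
$$

**The two priors.** Fix a small cube about the origin on which the Taylor remainders of order $D$ of $\varphi$ and $\theta\varphi$ have $\phi$-norm at most $C2^{-D}$. Tensor products of the measures in Lemma B.2 give a measure $\mu_0$ on this cube that agrees with $\Lambda$ on polynomials of degree at most $D$ and has $\|\mu_0\|\le C_5D^m$.

Take $D=\lceil\log K\rceil$ and $\mu=\mu_0/(C_5D^m)$. For large $K$,
$$
\|f_\mu\|_\phi\le C2^{-D}\le\frac1{4\sqrt K},\qquad\|\mathbf g_\mu\|_\phi\ge cD^{-m}.
$$
Lemma B.1, applied to $G_\pm=\mu^\pm+(1-\|\mu\|/2)\delta_0$ with $W=\phi$, completes the proof. ∎

## B Technical Results

**Lemma B.1 (Two priors).** For any likelihood, let $G_\pm$ be priors on $\mathbb B_\rho$ and put $\mu=G_+-G_-$. Suppose that $W/2\le f_{G_\pm}\le A'W$ and $\|f_\mu\|_W\le1/(4\sqrt K)$. Then
$$
\mathcal R_K(\{G_+,G_-\})\ge\frac{(\|\mathbf g_\mu\|_W-\rho\|f_\mu\|_W)_+^2}{16A'^2}.
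$$

*Proof.* The $\chi^2$ divergence between the two marginals is at most $1/(8K)$. Their $(K-1)$-fold products therefore have $\chi^2$ divergence at most $e^{1/8}-1$, and total variation distance at most $1/2$. For each client, the sum of the two risks is then at least
$$
\frac12\int\frac12\|\theta^o_{G_+}-\theta^o_{G_-}\|^2\,\frac W2.
$$
By (6), this is at least $(\|\mathbf g_\mu\|_W-\rho\|f_\mu\|_W)_+^2/(8A'^2)$. Average over clients and take the larger of the two risks. ∎

**Lemma B.2 (Prescribed moments).** For any $\rho>0$ and reals $\gamma_0,\dots,\gamma_D$, there is a signed measure $\nu$ on $[-\rho,\rho]$ such that $\int r^id\nu=\gamma_i$ for $i\le D$ and
$$
\|\nu\|\le\sum_{i\le D}|\gamma_i|\,(D/\rho)^i/i!.
$$

*Proof.* By Markov's coefficient bound, the functional $\sum_ip_ir^i\mapsto\sum_ip_i\gamma_i$ has at most this norm on the polynomials of degree at most $D$ in $C[-\rho,\rho]$. Apply the Hahn–Banach and Riesz theorems. ∎

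**Lemma B.3 (Kummer functions).** Write $M=M_\ell$ and $M'=\partial_yM_\ell$. The following hold uniformly in $\ell$.

(a) For complex $s$, $\log|M(s,y)|\le C(1+\sqrt{|s|})$. There is a set $\mathcal B_\ell$ of positive integers with $\sum_{i\in\mathcal B_\ell}1/i\le C$ such that $|M(i,y)|\ge C^{-i}$ for all other positive integers $i$.

(b) For $s>0$, the function $y^{2b-1}\{sM(s,y)^2+yM'(s,y)^2\}$ is nondecreasing in $y$. For integers $j\ge1$, we have $jM(j,y)^2+yM'(j,y)^2\ge e^{-4jy}/4$.

(c) $\Delta_m|M'(j,y)|\le Cm|M(j,y)|$.

(d) If $\Delta_m\le c/m$, then some $\ell$ satisfies $|\psi_{m\ell}(z)|\le C\Delta_m|\psi'_{m\ell}(z)|$ and $|\psi'_{m\ell}(z)|\ge C^{-m}$.

*Proof.* (a) The inequalities $|(-s)_i|\le2^i(|s|^i+i^i)$ and $(b)_i\,i!\ge(2i)!/4^i$ give $|M(s,y)|\le e^{\sqrt{8y|s|}}+C$.

Since $M(0,y)=1$, Hadamard's theorem gives $M(s,y)=\prod_\lambda(1-s/\lambda)$, a product over the zeros. By Jensen's formula, at most $C(1+\sqrt R)$ zeros have modulus at most $R$. In particular, $\sum_{|\lambda|\ge1/2}1/|\lambda|\le C$.

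Let $\mathcal B_\ell$ consist of the positive integers at distance less than $1/2$ from a zero. Each zero accounts for at most one of them, so their reciprocals have bounded sum. For any other positive integer $i$, separate the zeros with $|\lambda|\le2i$ from the rest. This gives
$$
|M(i,y)|\ge(4i)^{-C(1+\sqrt{2i})}\exp\Big(-2i\sum_{|\lambda|>2i}\frac1{|\lambda|}\Big)\ge C^{-i}.
$$

(b) Kummer's equation is $yM''+(b-y)M'+sM=0$. Hence $E=sM^2+yM'^2$ satisfies
$$
E'=(1-2b+2y)M'^2\ge-(2b-1)E/y,
$$
which is the monotonicity. For $s=j$, the zeros $y_1,\dots,y_j$ of $M(j,\cdot)$ satisfy $\sum_i1/y_i=j/b$. So $M(j,y')\ge1/2$ at $y'=\min\{y,b/(2j)\}$. Therefore $E(y)\ge(y'/y)^{2b}/4\ge e^{-4jy}/4$.

(c) This follows from $M'/M=\sum_i1/(y-y_i)$ and $|y-y_i|\ge z\Delta_m/2$.

(d) Choose $\ell$ and a zero $z_0$ of $\psi_{m\ell}$ with $|z-z_0|=\Delta_m$, and put $y_0=z_0^2/2$. The ratio $Q=M/M'$ vanishes at $y_0$ and solves
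$$
Q'=1+\frac{b-y}{y}Q+\frac jyQ^2.
$$
Thus $|Q'|\le2$ as long as $|Q|$ is at most a small multiple of $1/m$. For small $c$, it follows that $|Q(y)|\le2|y-y_0|\le C\Delta_m$. Since $\psi'_{m\ell}=w_{m\ell}M'\cdot(z+\ell Q/z)$, we get $|\psi'_{m\ell}|\ge zw_{m\ell}|M'|/2$. This proves the first inequality.

Part (b) and the bound on $Q$ give $|M'|\ge C^{-m}$, so it remains to bound $w_{m\ell}$. The first coefficients of $M(j,\cdot)$ give
$$
y_0^{-2}\le\sum_iy_i^{-2}=\frac{j(j+b)}{b^2(b+1)}.
$$
Hence $\ell\le b\le Cm^{2/3}$, and $w_{m\ell}^2\ge2^{-j}(y/b)^\ell\ge C^{-m}$. ∎

**Lemma B.4 (Stability of the numerator).** Let $\mu$ be a signed measure on $\mathbb B_\rho$, and put $\varepsilon=\|f_\mu\|_\phi$.

(a) For $m\ge1$, $\ \Delta_m\|\mathbf g_\mu^{(m)}\|_\phi\le Cm\varepsilon$.

(b) There is a constant $C_0>1$ such that, for all integers $1\le m\le D$,
$$
\|\mathbf g_\mu^{(m)}\|_\phi\le\Big(\frac{C_0m}{D}\Big)^m\int\min\Big\{1,\Big(\frac{m}{D\|\theta\|}\Big)^{2m}\Big\}\,d|\mu|+C_0^D\varepsilon.
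$$

*Proof.* Write $\theta=r\omega$ with $r=\|\theta\|$, and put $\mathbf a_{m\ell}=\int r^m\mathbf Y_\ell(\omega)\,d\mu$. Below, every $\psi$ is evaluated at $z$. By (2),
$$
\varepsilon^2=\sum_{m,\ell}\psi_{m\ell}^2\|\mathbf a_{m\ell}\|^2. \tag{15}
$$

The coefficient of $\mathbf g_\mu/\phi$ at $\mathbf H_{m-1,\ell'}$ is $\psi_{m-1,\ell'}\int r^m\,\omega\otimes\mathbf Y_{\ell'}\,d\mu$. Each entry of $\omega\otimes\mathbf Y_{\ell'}$ is a sum of harmonics of degrees $\ell'\pm1$. The last integral therefore equals $\int q\,\omega\otimes\mathbf Y_{\ell'}\,d\omega$, where $q=\sum_{\ell=\ell'\pm1}\mathbf a_{m\ell}\cdot\mathbf Y_\ell$. By Bessel's inequality, its squared norm is at most $\int q^2d\omega$. Thus
$$
\|\mathbf g_\mu^{(m)}\|_\phi^2\le\sum_\ell\chi_{m\ell}^2\|\mathbf a_{m\ell}\|^2,\qquad\chi_{m\ell}^2=\psi_{m-1,\ell-1}^2+\psi_{m-1,\ell+1}^2, \tag{16}
$$
where terms whose indices do not occur are omitted.

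With $M=M_\ell(j,y)$, the defining series give $M_{\ell+1}(j-1,y)=-bM'/j$ and $M_{\ell-1}(j,y)=M+yM'/(b-1)$. Consequently,
$$
\psi_{m-1,\ell+1}^2=w_{m\ell}^2\,\frac{yM'^2}{j},\qquad
\psi_{m-1,\ell-1}^2=w_{m\ell}^2\,\frac{\{(b-1)M+yM'\}^2}{y(b+j-1)}.
$$
It follows that
$$
\chi_{m\ell}^2\le Cw_{m\ell}^2(mM^2+M'^2). \tag{17}
$$
By Lemma B.3(c), $\Delta_m\chi_{m\ell}\le Cm|\psi_{m\ell}|$. Part (a) now follows from (15) and (16).

**A Müntz polynomial.** For (b), fix $\ell$ and let $T=\{1\le t\le D:\ j+t\notin\mathcal B_\ell\}$. For $0<r\le1$, define
$$
B(s)=\prod_{t\in T}\frac{5m+2t+s}{m+2t-s},\qquad
F(r)=\frac1{2\pi\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}\frac{4m\,r^s}{(m-s)(3m+s)}\,\frac{B(s)}{B(m)}\,ds.
$$
Note that $B(m)=\prod_{t\in T}(1+3m/t)\ge1$. Closing the contour to the right gives
$$
F(r)=r^m+\sum_{t\in T}c_tr^{m+2t},\qquad|c_t|\le\frac{4m\,(5D)^{D-1}}{(t-1)!\,(D-t)!}\le C^D.
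$$

The factors $1+3m/t$ with $t\le m$ have product $\binom{4m}{m}$. Those with $t>m$ and $j+t\in\mathcal B_\ell$ have product at most $e^{Cm}$, by Lemma B.3(a) and the bound $1/t\le2/(j+t)$. Therefore
$$
B(m)\ge C^{-m}\binom{D+3m}{3m}\ge\Big(\frac D{Cm}\Big)^{3m},\qquad
B(0)\le\binom{D+2m}{2m}\le\Big(\frac{5D}m\Big)^{2m}.
$$

On the line $\operatorname{Re}s=0$ we have $|B(s)|\le B(0)$. On the line $\operatorname{Re}s=-2m$ we have $|B(s)|=1$, and no pole lies between the two lines. On either line, the integral of $4m/(2\pi|m-s|\,|3m+s|)$ is at most $2$. Hence
$$
|F(r)|\le\frac{2\min\{B(0),r^{-2m}\}}{B(m)}\le\Big(\frac{Cm}D\Big)^m\min\Big\{1,\Big(\frac m{Dr}\Big)^{2m}\Big\}. \tag{18}
$$

**Recovering the moment.** We have $w_{m+2t,\ell}^2\ge2^{-t}w_{m\ell}^2$. For $t\in T$, Lemma B.3(a) then gives $|\psi_{m+2t,\ell}|\ge C^{-D}w_{m\ell}$. Since
$$
\mathbf a_{m\ell}=\int F(r)\mathbf Y_\ell(\omega)\,d\mu-\sum_{t\in T}c_t\,\mathbf a_{m+2t,\ell},
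$$
identity (15) yields
$$
\|\mathbf a_{m\ell}\|\le\sqrt{d_\ell}\int|F|\,d|\mu|+C^D\varepsilon/w_{m\ell}. \tag{19}
$$

The defining series gives $|M|+|M'|\le C^m$, so $\chi_{m\ell}\le C^mw_{m\ell}$ by (17). Also $\sum_\ell\chi_{m\ell}^2d_\ell\le(m+1)^dS_{m-1}\le C^m$. Substituting (18) and (19) into (16) proves (b). ∎

**Proof of Proposition 2.1.** (a) Suppose $f_G=f_{G'}$. Apply (18) and (19) to $\mu=G-G'$, for which $\varepsilon=0$, and let $D\to\infty$. All the moments $\mathbf a_{m\ell}$ vanish. The entries of $r^m\mathbf Y_\ell(\omega)$ span the polynomials, so $\mu=0$.

(b) Each $\mathcal Z_m$ is finite, and Fejér's formula with $\ell=0$ gives density.

(c) The set $\{\Delta_m<m^{-4}\}$ has measure at most $2m^{-2}$. Apply the Borel–Cantelli lemma and discard the resonant values.

(d) For each $N$, the set $\bigcup_{m\ge N}\{\Delta_m<e^{-m^2}\}$ is open and dense. On the intersection of these sets, $\beta=\infty$.

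Now fix $\beta_0\in(0,\infty)$ and a compact interval $I\subset(0,\infty)$. Let $U$ be the union of the open intervals of radius $e^{-\beta_0m}$ about the points of $\mathcal Z_m$, over $m\ge m_0$. Choose $m_0$ so large that $|U|<|I|$. Let $S$ be the support of Lebesgue measure restricted to $I\setminus U$. It is a nonempty, perfect, nowhere dense set disjoint from $U$.

Consider a bounded component $(a,a')$ of the complement of $S$. Up to a null set, it is covered by those intervals of $U$ that it contains. If $m$ is the least degree among them, then
$$
2e^{-\beta_0m}\le a'-a\le\sum_{i\ge m}2i^2e^{-\beta_0i}\le C_{\beta_0}m^2e^{-\beta_0m}.
$$
So if the component is short, then $m$ is large and $\Delta_m(a)<m^3e^{-\beta_0m}$.

Every neighborhood of a point of $S$ contains arbitrarily short components. Hence $\bigcup_{m\ge N}\{\Delta_m<m^3e^{-\beta_0m}\}$ is open and dense in $S$ for each $N$. By Baire's theorem, some nonresonant $z\in S$ lies in all these sets, so $\beta(z)\ge\beta_0$. Since $z\notin U$, we also have $\beta(z)\le\beta_0$. ∎
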